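# THE MULTIDIMENSIONAL ROBBINS-MONRO PROBLEM WITH SOME OF THE LEVELS SUBJECT TO ERROR

Claude

*Autonomous unpublished manuscript*

The minimum point of a smooth, strongly convex function with condition number $\kappa$ is sought from exact observations of its gradient, when a fixed number $r$ of the coordinates can be set only with i.i.d. errors. For normal errors and sufficiently many error-free coordinates, the necessary number of experiments is determined up to a logarithmic factor. With error variance $\delta^2$ and required mean-square error of order $\kappa\delta^2$, it is $\kappa^{(r+2)/(r+4)}$, against $\kappa^{1/2}$ without errors. The upper bound holds for every unknown error law with finite second moment, provided that either the function is well conditioned in the $r$ disturbed coordinates or the errors are recorded afterwards.

**0. Introduction.** Dupač and Král [2] studied the one-dimensional Robbins-Monro procedure when an experiment planned at the level $x$ is carried out at $x+u$. For errors of constant size they needed symmetry of both the regression function and the errors, and they proposed the multidimensional problem for further study. In many dimensions a new question arises: how does the number of experiments depend on the condition number $\kappa$? For gradients observed without any error, Nesterov's method [9] needs about $\kappa^{1/2}$ experiments, whereas the simple recursion needs about $\kappa$.

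Let $\delta^2$ be the second moment of the error, let $\varepsilon^2$ be the required mean-square error, and put $q=\kappa\delta^2/\varepsilon^2$. A gradient taken at a shifted point is an inexact oracle in the sense of Devolder, Glineur and Nesterov [1]. The best methods for such oracles ([3], Theorem 4.1) need about $\kappa^{1/2}+\kappa q$ experiments if $q$ is less than a constant, and give no guarantee for larger $q$. The lower bounds in [1] concern arbitrary inexact oracles and do not apply to independent errors in the levels.

We show that, when $r$ levels are disturbed and the responses are exact, the correct number is

$$n^*=\kappa^{1/2}+\kappa^{(r+2)/(r+4)}\big(q^{r/(r+4)}+q^{r/2}\big). \tag{0.1}$$

For $q=1$ and $r=1,2,3,\cdots$ this is of order $\kappa^{3/5},\kappa^{2/3},\kappa^{5/7},\cdots$. Thus a normal error in a single coordinate already makes Nesterov's rate unattainable, while for every fixed $r$ the bound of [3] can be improved by a power of $\kappa$.

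Section 2 gives a procedure attaining (0.1) up to a logarithmic factor, with no symmetry assumption. If the errors are never observed, it requires good conditioning in the disturbed coordinates, and those coordinates of the root are found with an unavoidable additional error of order $\delta$. Neither restriction is needed if the errors are recorded. Section 3 shows that, for normal errors, large $\kappa$ and sufficiently many error-free coordinates, no procedure does better. Section 4 treats errors that can be reduced for a price.

**1. Assumptions and notation.** Write $x=(y,w)$, where $y\in R^d$ is set exactly and $w\in R^r$, $r\ge1$, is set with error. Let $M=(M_y,M_w)$ be the gradient of a function $f$, with root $\theta=(\theta_y,\theta_w)$. We always assume that, for a known $\kappa\ge2$ and all $x,x'$,

$$\kappa^{-1}|x-x'|^2\le\langle M(x)-M(x'),x-x'\rangle\le|x-x'|^2,\qquad |\theta|\le1. \tag{1.1}$$

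In particular, $M$ is 1-Lipschitz. Where stated, we also assume that for a fixed $0<\lambda\le1$,

$$\langle M_w(y,w)-M_w(y,w'),w-w'\rangle\ge\lambda|w-w'|^2\qquad\text{for all } y,w,w'. \tag{1.2}$$

This is the slope condition (3.9) of [2], imposed on the disturbed levels only.

The $n$th experiment, planned at $(y_n,w_n)$, yields the response $M(y_n,w_n+u_n)$. The errors $u_n$ are i.i.d., each is independent of everything preceding it, and $E|u_n|^2\le\delta^2$. They are *recorded* if $u_n$ is disclosed together with the response, and *hidden* otherwise. A *procedure* is any rule, possibly randomized, which chooses the levels and the final estimate $\hat x=(\hat y,\hat w)$ from the observations made so far.

Throughout, $0<\varepsilon\le1$, $L=\log(2\kappa/\varepsilon)$, and $q$, $n^*$ are as above. The letters $c,c_0,C,C_1,\cdots$ stand for positive constants depending only on $r$ and $\lambda$.

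**2. Case of irreducible errors: a procedure.**

THEOREM 2.1. *Let* (1.1) *and* (1.2) *hold, and let the errors be hidden. There is a procedure, depending on their law only through $\delta$, which makes at most $Cn^*L^{r+3}$ experiments and satisfies*

$$E|\hat y-\theta_y|^2\le\varepsilon^2,\qquad E|\hat w-\theta_w|^2\le C(\varepsilon^2+\delta^2).$$

The procedure combines incremental updating of affine minorants [7] with an accelerated proximal iteration [6], [10]. Sharing stored gradients between neighboring observations goes back to [5]. These methods require knowing which function has been observed. Here the response itself will supply that information.

For $p\in R^r$ put

$$\varphi_p(y)=\min_w\{f(y,w)-\langle p,w\rangle\},$$

and let $w_p(y)$ be the minimizing point. Each $\varphi_p$ is $\kappa^{-1}$-strongly convex with a 1-Lipschitz gradient, and $\varphi_0$ is minimal at $\theta_y$. Whatever the error was,

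$$\text{a response }(g,p)\text{ obtained at }y\text{ satisfies } g=\nabla\varphi_p(y). \tag{2.1}$$

As a function of $p$, $\varphi_p(y)$ is concave, and its gradient $-w_p(y)$ is $\lambda^{-1}$-Lipschitz. Hence, for a probability measure $\omega$ supported within distance $s$ of its mean $\bar p$,

$$0\le\varphi_{\bar p}(y)-\textstyle\int\varphi_p(y)\,\omega(dp)\le s^2/(2\lambda). \tag{2.2}$$

Also $|w_0(y)-\theta_w|\le|y-\theta_y|/\lambda$.

We may suppose $\delta\ge\varepsilon/\kappa$, since increasing $\delta$ to this value changes $n^*$ by a bounded factor. With a small $c_0<1$ to be chosen later, put

$$k=\big\lceil(\kappa^{1/2}\min(q,1))^{2/(r+4)}\big\rceil,\qquad Q=k^r,\qquad B=2^{-r}Q,$$

$$a=c_0\min(\delta,\varepsilon\kappa^{-1/2}),\qquad \ell=a/(2r^{1/2}k).$$

Then $B\le\min(\kappa,Q/2)$ and $\ell\ge c(\varepsilon/\kappa)^2$. Let $a_1,\cdots,a_Q$ be the cubic grid in $R^r$ with $k$ points per side, mesh $4\ell$ and center $0$. The open balls of radius $2\ell$ about the $a_i$ are disjoint and lie in $\{|p|\le a\}$. Define

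$$\Phi(y)=Q^{-1}\textstyle\sum_i\varphi_{a_i}(y),\qquad \Psi(z)=\min_y\{\Phi(y)+|y-z|^2/(2B)\}.$$

The function $\Psi$ is $(2\kappa)^{-1}$-strongly convex, has a $B^{-1}$-Lipschitz gradient, and has the same minimum and minimizer $y^\circ$ as $\Phi$. By (2.2), $0\le\varphi_0-\Phi\le a^2/(2\lambda)$, so that

$$|y^\circ-\theta_y|^2\le\kappa a^2/\lambda\le c_0^2\varepsilon^2/\lambda. \tag{2.3}$$

We take $c_0^2\le\lambda$, which gives $|y^\circ|\le2$.

LEMMA 2.1. *Let $|y|\le C_1\kappa$. With $CL$ experiments at this $y$, one can obtain a response $(g,p)$ such that the density of $p$ is at most $C\delta^{-r}$ everywhere and at least $c\delta^{-r}$ on $\{|p|\le\delta\}$.*

PROOF. Starting from $w=0$, iterate $w\leftarrow w-M_w(y,w+u)$. Without the error this map is a $(1-\lambda)$-contraction with fixed point $w_0(y)$, and the error changes its value by at most $|u|$. After $CL$ steps, therefore,

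$$E|w-w_0(y)|^2\le(2\delta/\lambda)^2. \tag{2.4}$$

Plan one more experiment at $w+\xi$, with $\xi$ uniform on the ball of radius $7\delta/\lambda$ about $0$. Let $V$ be the volume of this ball. For the new error $u$ we have $P(|w+u-w_0(y)|\le6\delta/\lambda)\ge\frac34$. So the realized level $w+\xi+u$ has a density which is at most $1/V$ everywhere, and at least $3/(4V)$ within distance $\delta/\lambda$ of $w_0(y)$. Finally, $M_w(y,\cdot)$ is a bijection which maps $w_0(y)$ to $0$ and multiplies distances by factors between $\lambda$ and $1$. □

Such a group of experiments will be called a *trial* at $y$.

LEMMA 2.2. *Let $|z|\le2$. With $C(\delta/\ell)^rL^{r+1}$ trials, one can obtain a vector $\bar g$ such that*

$$\Psi(z')\ge\Psi(z)-\zeta+\langle\bar g,z'-z\rangle\qquad\textit{for all } z', \tag{2.5}$$

*where the random variable $\zeta\ge0$ satisfies $E\zeta\le3\ell^2/\lambda$.*

PROOF. A trial hits $a_i$ with probability zero. Instead, we keep $a_i$ inside a slowly shrinking simplex of observed values of $p$.

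*Targets.* Let $v_0,\cdots,v_r$ be the vertices of a regular simplex inscribed in the unit sphere of $R^r$. Let $S=\lceil C_3L\rceil$. For $0\le s\le S$, let $D(i,j,s)$ be the ball with center $a_i+(1-s/(2S))\ell v_j$ and radius $\ell/(16rS)$. Balls with different $(i,j)$ are disjoint, and $D(i,j,s)$ lies within $2\ell$ of $a_i$.

Suppose $p_j\in D(i,j,s_j)$ for $j=0,\cdots,r$. We claim that

$$\operatorname{conv}\{p_0,\cdots,p_r\}\text{ contains }a_i\text{ and each }D(i,j,s_j+1)\text{ with }s_j<S. \tag{2.6}$$

Every unit vector has inner product at least $1/r$ with some $v_j$. So the simplex contains the ball of radius $\ell/(4r)$ about $a_i$. By convexity it contains the ball of radius $t\ell/(4r)$ about $ta_i+(1-t)p_j$, where we take $t=1/(2S-s_j)$. This radius is at least $\ell/(8rS)$, and this center is within $\ell/(16rS)$ of the center of $D(i,j,s_j+1)$. That proves (2.6).

By Lemma 2.1, the conditional probability that a trial hits a given ball lies between $\pi$ and $C\pi$, where $\pi=c(\ell/(S\delta))^r$. Put $T=\lceil C_2L/\pi\rceil$.

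*The rule.* Make $T$ trials at $z$. If some $D(i,j,0)$ is missed, return $\bar g=0$; then (2.5) holds with $\zeta=8$. Otherwise store, for each $(i,j)$, a response $(g_{ij},p_{ij})$ with $p_{ij}\in D(i,j,0)$, and set $s_{ij}=0$.

At any moment, define weights $\omega_{ij}\ge0$, the vector $\bar g$ and the current point $y$ by

$$\textstyle\sum_j\omega_{ij}=1/Q,\qquad\sum_j\omega_{ij}p_{ij}=a_i/Q,\qquad\bar g=\sum_{i,j}\omega_{ij}g_{ij},\qquad y=z-B\bar g.$$

Make $T$ further trials, each at the current $y$. Whenever a response $(g,p)$ has $p\in D(i,j,s_{ij}+1)$, let it replace $(g_{ij},p_{ij})$ and increase $s_{ij}$ by one. Stop early if some $s_{ij}$ reaches $S$. Return the last $\bar g$.

*Analysis.* Let $A_{ij}$ be the tangent plane of $\varphi_{p_{ij}}$ at the point where the stored response was obtained. By (2.1), its slope is $g_{ij}$. By (2.2), the affine function $\Lambda=\sum\omega_{ij}A_{ij}$ is a minorant of $\Phi$. We can write

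$$\Lambda(y')+|y'-z|^2/(2B)=\Lambda^*+|y'-y|^2/(2B) \tag{2.7}$$

with a constant $\Lambda^*$. Put $\zeta=\Psi(z)-\Lambda^*\ge0$. Replacing $\Phi$ by $\Lambda$ in the definition of $\Psi(z')$ gives (2.5).

Let $d_{ij}=\varphi_{p_{ij}}(y)-A_{ij}(y)\ge0$. Then (2.2) gives

$$\zeta\le\Phi(y)-\Lambda(y)\le\textstyle\sum\omega_{ij}d_{ij}+2\ell^2/\lambda. \tag{2.8}$$

Suppose $(g,p)$ replaces the entry $(i,j)$. By (2.6), $p=\sum_h\beta_hp_{ih}$ is a convex combination of the old vertices. Let $\omega'$ be the weight of the new entry and $A$ its tangent plane. By uniqueness of barycentric coordinates, the old weight $\omega_{ij}$ equals $\omega'\beta_j$, and $\Lambda$ changes by $\omega'(A-\sum_h\beta_hA_{ih})$. Put

$$\Gamma=\varphi_p(y)-\textstyle\sum_h\beta_hA_{ih}(y),\qquad g'=g-\sum_h\beta_hg_{ih}.$$

Concavity in $p$ shows that $\Gamma\ge\beta_jd_{ij}$ and that $\sum_h\beta_hA_{ih}\le\varphi_p$ everywhere. Since $\nabla\varphi_p$ is 1-Lipschitz, the latter inequality implies $|g'|^2\le2\Gamma$. By (2.7) and $B\omega'\le\frac12$, the value $\Lambda^*$ therefore increases by

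$$\omega'\Gamma-\tfrac12B\omega'^2|g'|^2\ge\tfrac12\omega'\Gamma\ge\tfrac12\omega_{ij}d_{ij}. \tag{2.9}$$

Initially all tangent planes are taken at $z$ and have bounded slopes, so $\zeta\le2\ell^2/\lambda+B|\bar g|^2/2\le C\kappa$. By (2.9), $\zeta$ never increases. By (2.7), $y$ stays within $(2B\zeta)^{1/2}$ of the point attaining $\Psi(z)$, and that point is within $4$ of $y^\circ$. Thus $|y|\le C_1\kappa$ throughout, as Lemma 2.1 requires.

Until the rule stops, (2.8) and (2.9) give for successive trials

$$E(\zeta_{t+1}\mid\text{past})\le(1-\pi/2)\zeta_t+\pi\ell^2/\lambda.$$

The initial stage fails with probability at most $(r+1)Qe^{-\pi T}$. Each $s_{ij}$ is stochastically dominated by a binomial variable with mean at most $C(C_2L+1)$. If $C_3$ is large compared with $C_2$, early stopping therefore has probability at most $(r+1)Qe^{-S}$. Altogether,

$$E\zeta\le2\ell^2/\lambda+C\kappa Q(e^{-\pi T/2}+e^{-S}),$$

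which is at most $3\ell^2/\lambda$ for large $C_2$ and $C_3$. □

PROOF OF THEOREM 2.1. From (2.5) and the smoothness of $\Psi$ we get $|\bar g-\nabla\Psi(z)|^2\le2\zeta/B$. Hence, for all $z',z''$,

$$\Psi(z')-\Psi(z'')\le\langle\bar g,z'-z''\rangle+|z'-z|^2/B+2\zeta. \tag{2.10}$$

Let $\alpha=(B/\kappa)^{1/2}\le1$, and let $\Pi$ be the projection onto $\{|y|\le2\}$. From a point $\xi_0=\eta_0$ of this ball, define

$$z_t=(1-\alpha)\xi_t+\alpha\eta_t,\qquad\eta_{t+1}=\Pi\big(\eta_t-B\bar g_t/(2\alpha)\big),\qquad\xi_{t+1}=(1-\alpha)\xi_t+\alpha\eta_{t+1},$$

where $\bar g_t$ is given by Lemma 2.2 at $z_t$. The projection satisfies

$$\alpha\langle\bar g_t,\eta_{t+1}-y^\circ\rangle\le\kappa^{-1}\big(|\eta_t-y^\circ|^2-|\eta_{t+1}-y^\circ|^2-|\eta_{t+1}-\eta_t|^2\big).$$

Write $\Delta=\Psi-\min\Psi$, and apply (2.10) with $z'=\xi_{t+1}$ and $z''=(1-\alpha)\xi_t+\alpha y^\circ$. This gives

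$$\Delta(\xi_{t+1})+\kappa^{-1}|\eta_{t+1}-y^\circ|^2\le(1-\alpha)\Delta(\xi_t)+\kappa^{-1}|\eta_t-y^\circ|^2+2\zeta_t.$$

Sum over $0\le t<\lceil10/\alpha\rceil$, and use $|\eta_0-y^\circ|^2\le4\kappa\Delta(\xi_0)$. The average $\bar\xi$ of these $\xi_t$ then satisfies

$$E\Delta(\bar\xi)\le\tfrac12E\Delta(\xi_0)+6\ell^2/(\lambda\alpha).$$

Begin at $0$, restart $CL$ times from $\bar\xi$, and call the result $\hat y$. Then $E\Delta(\hat y)\le13\ell^2/(\lambda\alpha)$. By the choice of $k$,

$$E|\hat y-y^\circ|^2\le\frac{52\kappa\ell^2}{\lambda\alpha}=\frac{13\cdot2^{r/2}\kappa^{3/2}a^2}{\lambda r\,k^{(r+4)/2}}\le\frac{13\cdot2^{r/2}}{\lambda r}\,c_0^2\varepsilon^2.$$

With (2.3), this proves the assertion on $\hat y$ for small $c_0$. The recursion leading to (2.4), run at $\hat y$, provides $\hat w$.

Since $(\delta/\ell)^r\le CQ\max(1,q^{r/2})$, the number of experiments is at most

$$C\alpha^{-1}(\delta/\ell)^rL^{r+3}\le C(\kappa Q)^{1/2}\max(1,q^{r/2})L^{r+3}\le Cn^*L^{r+3}.\qquad\square$$

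REMARK 2.1. The term $\delta^2$ in the bound for $\hat w$ cannot be removed, because a constant hidden error is indistinguishable from a translation of $f$.

THEOREM 2.2. *Let* (1.1) *hold, and let the errors be recorded. Then $E|\hat x-\theta|^2\le\varepsilon^2$ can be achieved with $Cn^*L^{r+3}$ experiments, where $C$ depends only on $r$.*

PROOF. Introduce an exactly set variable $v\in R^r$ and put

$$f^+(y,v,w)=\tfrac1{12}\{f(2y,2w)+2|w-v|^2\}.$$

This function satisfies (1.1) with $9\kappa$ and (1.2) with $\lambda=\frac13$. Its minimizer is $\frac12(\theta_y,\theta_w,\theta_w)$. A response for $f$ with the recorded error $u$ determines a response for $f^+$ with the error $u/2$. Apply Theorem 2.1 to $f^+$, with accuracy $\varepsilon/2$ for the coordinates $(y,v)$. □

**3. Case of irreducible errors: optimality.** The next theorem assumes both (1.2) and recorded errors, so it matches each of the two preceding ones.

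THEOREM 3.1. *Let $\lambda\le\frac1{12}$, $\kappa\ge C$, $\varepsilon\le\frac1{17}$ and $d\ge C\kappa^2\log(\kappa+q)$. Let the errors be recorded and have the law $N(0,r^{-1}\delta^2I)$, $\delta>0$. For every procedure making $n\le cn^*$ experiments, there is an $f$ satisfying* (1.1) *and* (1.2) *for which $E|\hat y-\theta_y|^2>\varepsilon^2$.*

We use Nemirovski's chain of affine functions [8], smoothed as in [4], with random directions and many parallel chains as in [12]. The new point is to join the chains into one convex function in such a way that the realized level $w$ decides which chain advances.

PROOF. We work on the scale $12\varepsilon$, on which the errors have size $\delta'=\delta/(12\varepsilon)$. Put $\mu=4/\kappa$, $q'=\delta'^2/\mu=q/576$, and redefine the parameters by

$$k=\max\big(1,\lfloor(\mu^{-1/2}\min(q',1))^{2/(r+4)}\rfloor\big),\qquad Q=k^r,$$

$$m=2\lfloor(\mu Q)^{-1/2}/16\rfloor,\qquad\ell^2=\mu/(16m),\qquad G=\mu(mQ)^{1/2}.$$

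Since $(\mu Q)^{-1/2}\ge\mu^{-2/(r+4)}$ is large, $m$ lies between $(\mu Q)^{-1/2}/16$ and $(\mu Q)^{-1/2}/8$. It follows that

$$\mu\le G\le\ell/2,\qquad k\ell\le\mu^{1/2},\qquad k\ell\le\delta'\ \text{ if }k>1. \tag{3.1}$$

*Construction.* Let $i$ run through the discrete torus $(Z/kZ)^r$, with its Euclidean distance $|i-i'|$. Let $\rho_i(w)$ be the distance from $w$ to the lattice $\ell(i+kZ^r)$, and put

$$b_i(w)=-\tfrac12\ell\,(\ell^2+\rho_i(w)^2)^{1/2}.$$

This is a maximum of $(\ell/2)$-Lipschitz functions with Hessians at least $-\frac12I$. So it is $(\ell/2)$-Lipschitz, and $b_i+|w|^2/4$ is convex. Also $0\le-b_i\le r^{1/2}k\ell^2\le\mu/16$ for large $\kappa$.

Let $e_{ij}$, $1\le j\le m$, be a uniformly distributed orthonormal system of $mQ$ vectors in $R^d$. Define

$$h(x)=\tfrac12|w|^2+\max\Big\{2G(|y|-1)_+-\mu,\ \max_{i,j}\big[G\langle e_{ij},y\rangle-j\ell^2+b_i(w)\big]\Big\},$$

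$$F_1(x)=\min_{x'}\{h(x')+\tfrac12|x-x'|^2\},\qquad F_0(x)=\tfrac14|w|^2+(\mu^2+\mu|w|^2)^{1/2}-3\mu,$$

$$F(x)=\max_{0\le\tau\le1}\{\tau F_1(x)+(1-\tau)F_0(x)-\tfrac12\mu\tau^2\}+\tfrac12\mu|x|^2.$$

The expression in square brackets will be called the *piece* $(i,j)$. The point $x'=(y',w')$ attaining $F_1(x)$ satisfies $\nabla F_1(x)=x-x'\in\partial h(x')$. Hence

$$|w'-w/2|\le\ell/4,\qquad|y-y'|\le2G,\qquad(1+s)y'=y-G\textstyle\sum p_{ij}e_{ij}, \tag{3.2}$$

for some $s\ge0$ and $p_{ij}\ge0$ with $\sum p_{ij}\le1$.

Since $h-|w|^2/4$ is convex, so is $F_1-|w|^2/6$. The same holds for $F_0-|w|^2/6$, and therefore $F-|w|^2/6-\mu|x|^2/2$ is convex. The gradients of $F_0$ and $F_1$ are $\frac32$-Lipschitz, and by (3.2) they differ by at most $2G+\ell/4+\mu^{1/2}\le\frac{21}{16}\mu^{1/2}$. The maximizing $\tau$ is $(F_1-F_0)/\mu$ truncated to $[0,1]$, and

$$\nabla F=\tau\nabla F_1+(1-\tau)\nabla F_0+\mu x.$$

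So $\nabla F$ has Lipschitz constant at most $\frac32+(\frac{21}{16})^2+\mu\le4$.

*The minimizer.* At $y=-(mQ)^{-1/2}\sum e_{ij}$, $w=0$, we have $F_1\le h\le-\mu$ and $F_0=-2\mu$, whence $F\le-\mu$. Let $x^*=(y^*,w^*)$ minimize $F$. From $F\ge-2\mu+\mu|x|^2/2$ we get $|x^*|^2\le2$. Thus

$$f(x)=\tfrac14(12\varepsilon)^2F(x/(12\varepsilon))$$

satisfies (1.1) and (1.2), with $\theta=12\varepsilon x^*$.

From $F\ge F_1-\mu/2$ we get $F_1(x^*)\le-\mu/2$. Introduce the unit vector

$$v=(2/(mQ))^{1/2}\textstyle\sum_i\sum_{j>m/2}e_{ij}.$$

Averaging the pieces with $j>m/2$ gives $h\ge2^{1/2}\mu\langle v,y\rangle-\mu/8$. Hence $F_1\ge2^{1/2}\mu\langle v,y\rangle-\mu/8-\mu^2$, and for $\mu\le\frac18$ we conclude that

$$\langle v,y^*\rangle<-\tfrac16. \tag{3.3}$$

*An auxiliary run.* We run the procedure against a simulated source of responses for $F$. Keep real counters $J_i$, initially zero, and call the piece $(i,j)$ *disclosed* if $j\le J_i$.

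Let $x=(y,w)$ be the realized level of an experiment. Its *class* $i'$ is the residue modulo $k$ of the integer point nearest to $w/(2\ell)$. The experiment is *effective* if $|w|\le3\mu^{1/2}$. If it is effective, set

$$J_i\leftarrow\max\big(J_i,\ J_{i'}+2+r^{1/2}-\tfrac12|i-i'|\big)\qquad\text{simultaneously for all } i. \tag{3.4}$$

Whether it is effective or not, respond with the gradient of the function constructed like $F$ from the disclosed pieces only.

In this run, given the past and the disclosed vectors, the undisclosed $e_{ij}$ form a uniform orthonormal system in the orthogonal complement of the disclosed ones. Consider two events:

(A) At the end, $\max_iJ_i\le m/2$.

(B) At each experiment with $|y|\le5$, all previously undisclosed pieces satisfy $|\langle e_{ij},y\rangle|\le G/2$.

By concentration on the sphere, (B) fails with probability at most $2nmQ\exp(-(d-mQ)G^2/200)$. This is less than $\frac1{12}$ by the assumption on $d$, since $G\ge\mu$ and $mQ\le\kappa$.

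We next bound the probability that (A) fails. Given the past, an experiment is effective and of a specified class with probability at most

$$\pi=CQ^{-1}\min(1,q'^{-r/2}).$$

Indeed, if $k>1$, the normal density reduced modulo $2k\ell Z^r$ is at most $C(k\ell)^{-r}$, because $k\ell\le\delta'$. This gives the bound $C/Q$, which is trivial for $k=1$. Further, since $k\ell\le\mu^{1/2}$, the effective points of one class fill a volume at most $C\mu^{r/2}/Q$. The normal density is at most $C\delta'^{-r}$, which gives the other bound.

Put $W=\sum_ie^{J_i}$. Since $\sum_ie^{-|i-i'|/2}\le C$, the update (3.4) increases $W$ by at most $Ce^{J_{i'}}$. Each experiment therefore multiplies $EW$ by at most $1+C\pi$. So (A) fails with probability at most $Q\exp(C\pi n-m/2)$. Here $\log Q=o(m)$ as $\kappa\to\infty$, and

$$m/\pi\ge c(\kappa Q)^{1/2}\max(1,q^{r/2})\ge cn^*.$$

If the constant $c$ in the theorem is small enough, (A) thus fails with probability less than $\frac16$.

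*On* (A) *and* (B), *all responses equal $\nabla F$.* Fix an experiment at $x$, and let $x'$ attain $F_1(x)$ for the full function $h$. Call a piece *active* if it attains the maximum in $h(x')$. If no piece left undisclosed is active, then deleting those pieces changes neither $x'$ nor $F_1(x)$, and the response is correct.

If $|y|>5$, then $|y'|>4$. In that case $2G(|y'|-1)-\mu>G|y'|$, and no piece is active.

Now let $|y|\le5$. By (B) and (3.2), every previously undisclosed piece satisfies

$$-\tfrac32G^2\le G\langle e_{ij},y'\rangle\le\tfrac12G^2. \tag{3.5}$$

Suppose such a piece $(i,j)$ is active.

Assume first that the experiment is effective, of class $i'$. Compare $(i,j)$ with the piece $(i',\lfloor J_{i'}\rfloor+1)$, where $J_{i'}$ is taken before the update. That piece exists by (A). Using (3.5) and $4G^2\le\ell^2$, we find

$$j\le J_{i'}+\tfrac32+(b_i(w')-b_{i'}(w'))/\ell^2.$$

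By (3.2), $\rho_{i'}(w')\le r^{1/2}\ell$, and so $\rho_i(w')\ge\ell|i-i'|-r^{1/2}\ell$. Hence

$$b_i(w')-b_{i'}(w')\le\tfrac12\ell\big(\ell+\rho_{i'}(w')-\rho_i(w')\big)\le\ell^2\big(\tfrac12+r^{1/2}-\tfrac12|i-i'|\big).$$

Thus (3.4) discloses the piece $(i,j)$, and the response is correct.

Assume next that the experiment is not effective. Then (3.2) and (3.5) give

$$F_1(x)\le\tfrac14|w|^2+|w'-w/2|^2+\tfrac52G^2-\ell^2<\tfrac14|w|^2<F_0(x).$$

Deleting pieces can only lower $F_1$. So $\tau=0$ for both functions, and the response is again correct.

*Conclusion.* On (A), none of the vectors composing $v$ is disclosed, so the conditional law of $v$ given the auxiliary run is symmetric. Consequently, (A), (B) and $\langle v,\hat y\rangle\ge0$ hold together with probability greater than $\frac5{12}-\frac1{12}=\frac13$. On this event the auxiliary run coincides with the true one, and (3.3) gives $|\hat y-\theta_y|>2\varepsilon$. Averaged over the $e_{ij}$, the mean-square error therefore exceeds $4\varepsilon^2/3$, and some choice of the $e_{ij}$ yields the required $f$. □

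REMARK 3.1. For every $r\ge1$, $n^*$ is of order $\kappa^{1/2}$ exactly when $q=O(\kappa^{-1/2})$. Under the conditions of Theorem 3.1, a procedure with $O(\kappa^{1/2})$ experiments therefore requires $\delta=O(\varepsilon\kappa^{-3/4})$, even if only one level is disturbed.

**4. Case of reducible errors.** As in [2], let an experiment with $E|u_n|^2=K_n^{-1}$ cost $K_n$, and put $N=\sum_{t\le n}K_t$. Priced accuracy has also been optimized for particular algorithms in [11]. The methods of [3] reach mean-square error $\varepsilon^2$ at a cost of about $\kappa^2/\varepsilon^2$.

THEOREM 4.1. *Let $r\ge2$, $\lambda\le\frac1{12}$, $\kappa\ge C$, $\varepsilon\le\frac1{17}$ and $d\ge C\kappa^2L$. Let the errors be hidden and independent, with laws $N(0,(rK_n)^{-1}I)$, where $K_n=Kn^\alpha$, $K\ge1$, $\alpha\ge0$. If a procedure with a fixed number of experiments has $E|\hat x-\theta|^2\le\varepsilon^2$ for all $f$ satisfying* (1.1) *and* (1.2)*, then*

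$$N\ge c(1+\alpha)^{-1}\kappa^{2-2/(r+4)}\varepsilon^{-2}.$$

*With $\alpha=0$ and $K=C\kappa/\varepsilon^2$, this accuracy is attained at a cost $N\le C\kappa^{2-2/(r+4)}\varepsilon^{-2}L^{r+3}$.*

PROOF. The second assertion is Theorem 2.1 with accuracy $c\varepsilon$ and $q=1$.

For the first, let the procedure make $n$ experiments, and put $\delta^2=K_n^{-1}$. The procedure can be imitated with errors of constant variance $\delta^2$, by adding independent normal vectors to its planned levels. Since $q\le\kappa/\varepsilon^2$, Theorem 3.1 applies and gives $n>cn^*$. Hence

$$(1+\alpha)N\ge nK_n\ge\frac{c\kappa n^*}{q\varepsilon^2}\ge c\kappa^{2-2/(r+4)}\varepsilon^{-2}\big(q^{-4/(r+4)}+q^{r/2-1}\big).$$

For $r\ge2$ the last factor is at least one. □

**5. Generalization.** The lower bounds remain valid if the responses carry additional independent errors, or if further levels are independently disturbed, since a procedure can simulate both. The upper bounds have been proved for exact responses only. Two other cases remain open: hidden errors without condition (1.2), and a number $r$ of disturbed levels that grows with $\kappa$, for which the present constants are not uniform.
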